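\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\proj}{\mathrm{proj}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
Online Feedback Optimization for Monotone Systems\\
under a Small-Gain Condition: A Short Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Online Feedback Optimization (OFO) uses output measurements to bring a plant to an optimal steady state. Bianchi and D\"orfler proved that projected-gradient OFO, with locally Lipschitz data and box input constraints, converges for every control gain, provided that plant and controller are monotone systems in negative feedback, that each has a steady-state map, and that a small-gain iteration converges. Their proof rests on a converging-input theorem and a small-gain theorem for monotone systems. In this paper, we prove the same result directly, using neither. We show that, on a bounded invariant set of the closed loop, one step of the iteration turns an upper bound for the input into a lower bound, and conversely. The limit of the iteration is then a bound of both kinds, so the set is a single point. Under the same assumptions, the argument also gives Lyapunov stability.
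\end{abstract}

\section{Introduction}

Online Feedback Optimization (OFO) \cite{Hauswirth2024} runs an optimization algorithm in closed loop with a physical plant, so that measurements take the place of model evaluations. Its convergence is usually certified by making the controller much slower than the plant \cite{Hauswirth2021}, at the expense of responsiveness.

Bianchi and D\"orfler \cite{BD} identified a setting where this sacrifice is unnecessary. They consider a monotone plant with box input constraints, and a projected-gradient controller that is itself monotone and closes a negative feedback loop. If both subsystems have steady-state maps, and the iterates of the composition of these maps converge to one point, then OFO reaches the optimum for every gain \cite[Th.~1]{BD}.

The proof in \cite{BD} is a reduction to two theorems of Enciso and Sontag on monotone systems in Banach spaces \cite{ES}, which extend the work of Angeli and Sontag \cite{AS}. Small-gain theorems of this kind are proved by estimating upper and lower limits of signals \cite{AS,DM}, or by embedding the loop in a monotone system of twice the dimension \cite{ESS,Sontag}. How much of this theory does the convergence of OFO require?

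\emph{Contributions}: We give a self-contained proof of \cite[Th.~1]{BD}, in full generality (Theorem~\ref{th:main}). It uses no result on monotone systems, only their definition. The idea is to pass to a limit set \emph{before} comparing solutions. A point of this set has an arbitrarily long past inside the set, so it can be compared exactly with the response to a constant input. Two such comparisons, one for the plant and one for the controller, make up our only lemma (Lemma~\ref{lem:swap}).

The lemma implies that the closed loop has just one nonempty bounded invariant set, a singleton. Convergence, optimality and uniqueness of the minimizer all follow from this fact. So does Lyapunov stability (Corollary~\ref{cor:stability}), which is left to future work in \cite{BD} and needs no further assumption. The use of steady-state iterates as bounds is due to \cite{AS}; what we simplify is the way these bounds are obtained.

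Section~\ref{sec:notation} collects the standard facts that we use. Section~\ref{sec:problem} recalls the setup of \cite{BD}, and Section~\ref{sec:main} states the results. We compare the argument with earlier ones in Section~\ref{sec:comparison}, give an example in Section~\ref{sec:example}, and close with open questions in Section~\ref{sec:conclusion}. The appendix contains the proofs.

\subsection{Notation and background}\label{sec:notation}

The symbol $\nabla$ denotes Jacobians and, for scalar functions, gradients. For a nonempty closed convex set $C$, $\proj_C$ is the Euclidean projection onto $C$, and $\Pi_C(w,\cdot)$ is the projection onto the tangent cone of $C$ at $w\in C$. If $w$ minimizes a differentiable function $h$ over $C$, then first-order optimality reads
\begin{align}\label{eq:firstorder}
\Pi_C(w,-\alpha\nabla h(w))=0 \quad \text{for all } \alpha>0.
\end{align}

\emph{Projected dynamical systems}: If $F$ is $L$-Lipschitz on $C$, then $\dot w=\Pi_C(w,F(w))$ has exactly one Carath\'eodory solution $w:\R_{\geq0}\to C$ from each initial point in $C$ \cite{CJ}. Any two solutions satisfy
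\begin{align}\label{eq:gronwall}
\|w(t)-w'(t)\|\leq e^{Lt}\|w(0)-w'(0)\|.
\end{align}
Indeed, $F(w)-\dot w$ is normal to $C$ at $w$, and likewise for $w'$. Hence $\langle w-w',\dot w-\dot w'\rangle\leq L\|w-w'\|^2$ almost everywhere, and Gr\"onwall's inequality applies.

\emph{Orthant orders}: An orthant $\K$ is a product of half-lines $\R_{\geq0}$ or $\R_{\leq0}$. It defines a partial order, in which $a\peq b$ means $b-a\in\K$. Inequalities in this order pass to limits. Bounded sets have upper and lower bounds, and a compact box has a least and a greatest element.

\section{Problem statement}\label{sec:problem}

Following \cite{BD}, we study the plant
\begin{align}\label{eq:plant}
\dot x=f(x,u),\qquad y=g(x),
\end{align}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. Let $\varphi_t(\xi,b)$ be its state at time $t$, when it starts at $\xi$ and its input is held at $b$.

\begin{assumption}\label{asm:plant}
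Both $f$ and $g$ are locally Lipschitz. There is a map $k_x:\R^m\to\R^n$ such that, for all $\xi$ and $b$, $\varphi_t(\xi,b)$ exists for all $t\geq0$ and tends to $k_x(b)$ as $t\to\infty$. The map $k_y\coloneqq g\circ k_x$ has a locally Lipschitz Jacobian.
\end{assumption}

The desired operating point is a solution of
\begin{align}\label{eq:opt}
\min_{u\in\Uset}\ \tilde\Phi(u)\coloneqq\Phi_u(u)+\Phi_y(k_y(u)).
\end{align}

\begin{assumption}\label{asm:cost}
The costs $\Phi_u:\R^m\to\R$ and $\Phi_y:\R^p\to\R$ have locally Lipschitz gradients. The set $\Uset$ is a product of $m$ nonempty compact intervals.
\end{assumption}

To write the controller compactly, define
\begin{align*}
\Psi(v,x)\coloneqq\Phi_u(v)+k_y(v)^\top\nabla\Phi_y(g(x)).
\end{align*}
The chain rule gives
\begin{align}\label{eq:chain}
\nabla\tilde\Phi(u)=\nabla_v\Psi(u,k_x(u)).
\end{align}
OFO evaluates this gradient at the measured output instead of the steady-state one. For a gain $\alpha>0$, the controller is
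\begin{align}\label{eq:controller}
\dot v=\Pi_{\Uset}\big(v,-\alpha\nabla_v\Psi(v,x)\big),
\end{align}
and the loop is closed by setting $u=v$. With $w=(x,u)$ and $W\coloneqq\R^n\times\Uset$, the closed loop is
\begin{align}\label{eq:loop}
\dot w=\Pi_W(w,F(w)),\quad
F(w)\coloneqq\begin{bmatrix}f(x,u)\\-\alpha\nabla_v\Psi(u,x)\end{bmatrix}.
\end{align}
The map $F$ is locally Lipschitz by Assumptions~\ref{asm:plant} and \ref{asm:cost}.

We order inputs and controller states by an orthant $\K_U\subset\R^m$, and plant states by an orthant $\K_X\subset\R^n$. Both orders are written $\peq$. The least and greatest elements of $\Uset$ are denoted by $u^-$ and $u^+$.

\begin{assumption}\label{asm:monotone}
The plant is monotone: if $x,x'$ solve \eqref{eq:plant} on $[0,t]$ with continuous inputs $u,u'$, then
\begin{align*}
x(0)\peq x'(0),\ \ u\peq u'\text{ on }[0,t]\ \Rightarrow\ x(t)\peq x'(t).
\end{align*}
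\end{assumption}

\section{Convergence via invariant sets}\label{sec:main}

We first record that the closed loop has a continuous flow with bounded orbits. Existence and boundedness also appear in \cite[Prop.~1]{BD}; we reprove them by the same comparison.

\begin{proposition}\label{prop:flow}
Let Assumptions~\ref{asm:plant}--\ref{asm:monotone} hold and let $\alpha>0$. From each $w\in W$, the system \eqref{eq:loop} has a unique solution $S_t(w)\in W$, defined for all $t\geq0$. The solutions that start in a given bounded set $B\subset W$ are uniformly bounded, and satisfy \eqref{eq:gronwall} for some $L\geq0$.
\end{proposition}

The remaining hypotheses concern the controller \eqref{eq:controller}, viewed as a system with input $x$ and state $v\in\Uset$. Let $\psi_t(\nu,c)$ be its state at time $t$, when it starts at $\nu$ and its input is held at $c$.

\begin{assumption}\label{asm:core}
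The controller has these properties:
\begin{enumerate}
\item[(i)] If $v,v'$ solve \eqref{eq:controller} on $[0,t]$ with continuous inputs $x,x'$, then
\begin{align*}
v(0)\seq v'(0),\ \ x\peq x'\text{ on }[0,t]\ \Rightarrow\ v(t)\seq v'(t);
\end{align*}
\item[(ii)] There is a map $k_v:\R^n\to\Uset$ such that $\psi_t(\nu,c)\to k_v(c)$ as $t\to\infty$, for all $\nu\in\Uset$ and $c\in\R^n$;
\item[(iii)] (\emph{small-gain condition}) There is a point $u^\star$ to which
\begin{align}\label{eq:iteration}
b_{j+1}=T(b_j)\coloneqq\argmin_{v\in\Uset}\Psi(v,k_x(b_j))
\end{align}
converges from every $b_0\in\Uset$.
\end{enumerate}
\end{assumption}

The map $T$ is well defined by (ii). Indeed, $\Psi(\cdot,c)$ has a minimizer over the compact set $\Uset$. By \eqref{eq:firstorder}, any minimizer is a constant solution of \eqref{eq:controller} with input $c$, so it equals $k_v(c)$. Thus
\begin{align}\label{eq:T}
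T=k_v\circ k_x.
\end{align}

A set $\Omega\subset W$ is \emph{invariant} if $S_t(\Omega)=\Omega$ for all $t\geq0$. We say that a relation holds \emph{on} $\Omega$ if it holds for every $(x,u)\in\Omega$. The key observation is that $T$ exchanges upper and lower bounds on such a set.

\begin{lemma}\label{lem:swap}
Let Assumptions~\ref{asm:plant}--\ref{asm:monotone} and \ref{asm:core}(i)--(ii) hold. Let $\Omega$ be bounded and invariant, and let $b\in\Uset$. Then
\begin{align*}
u\peq b\text{ on }\Omega\ &\Rightarrow\ x\peq k_x(b)\text{ and }u\seq T(b)\text{ on }\Omega,\\
u\seq b\text{ on }\Omega\ &\Rightarrow\ x\seq k_x(b)\text{ and }u\peq T(b)\text{ on }\Omega.
\end{align*}
\end{lemma}
\medskip

Started at $u^+$, the iteration \eqref{eq:iteration} therefore alternates between upper and lower bounds, and its limit is both. This leads to the theorem of Bianchi and D\"orfler.

\begin{theorem}\label{th:main}
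Under Assumptions~\ref{asm:plant}--\ref{asm:core}, the point $u^\star$ is the only minimizer of \eqref{eq:opt}. For every $\alpha>0$ and every initial condition in $\R^n\times\Uset$, the solution of \eqref{eq:loop} tends to $w^\star\coloneqq(k_x(u^\star),u^\star)$.
\end{theorem}

\begin{corollary}\label{cor:stability}
Under Assumptions~\ref{asm:plant}--\ref{asm:core}, for every $\alpha>0$, the equilibrium $w^\star$ of \eqref{eq:loop} is Lyapunov stable, hence globally asymptotically stable in $W$.
\end{corollary}

\begin{remark}\label{rem:strength}
Theorem~\ref{th:main} contains \cite[Th.~1]{BD}, because Assumptions~\ref{asm:plant}--\ref{asm:core} follow from the assumptions with the same numbers in \cite{BD}. We have omitted three requirements that our proof does not use: continuity of $k_x$, continuity of $k_v$, and monotonicity of $g$. The other differences are in the wording. First, inputs on $[0,t]$ fit the definition of monotonicity in \cite{BD} once extended by their final value. Second, \cite{BD} asks the controller to be monotone for a state orthant $\K_V$ such that $v-v'\in\K_V$ implies $v\peq v'$. Applied to points of $\Uset$ that differ in one coordinate, this implication shows that $\K_V$ and $-\K_U$ agree in every coordinate that is not constant on $\Uset$. They thus order $\Uset$ in the same way, which gives Assumption~\ref{asm:core}(i).
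\end{remark}

\begin{remark}
Changing $\alpha$ only rescales time in \eqref{eq:controller}. Hence Assumption~\ref{asm:core} holds for all gains as soon as it holds for one.
\end{remark}

\section{Comparison with existing proofs}\label{sec:comparison}

\emph{Reduction to a small-gain theorem}: The proof in \cite{BD} opens the loop and shows that the cascade of plant and controller is monotone. It obtains a continuous steady-state map for the cascade with the converging-input theorem \cite[Th.~1]{ES}. It then checks the four structural hypotheses of the small-gain theorem \cite[Th.~2]{ES}, which supplies the convergence. None of these steps is needed here.

\emph{Upper and lower limits}: The closest argument to ours is that of Angeli and Sontag for scalar loops \cite[Prop.~V.8, Th.~3]{AS}; see also \cite[\S IV]{DM}. It works along a trajectory, where $\limsup u\leq b$ need not give $u(t)\leq b$ at any time. One therefore relaxes the bound, waits until it holds, compares solutions, and removes the relaxation by a continuity property of the steady-state map. The result is a pair of coupled inequalities for the upper and lower limits. These are then iterated, using that the loop map reverses order.

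On an invariant set, a bound holds at all times, so there is no relaxation and no waiting time. Moreover, the conclusion of Lemma~\ref{lem:swap} is already the hypothesis of its next application. Thus we use neither continuity nor monotonicity of $k_x$, $k_v$ or $T$, and a single orbit of $T$ suffices. In exchange, we use \eqref{eq:gronwall} and the classical invariance of limit sets, whose short proof is included.

\emph{Embedding}: Another route, based on a technique of Gouz\'e and Cosner, couples two copies of the open loop into a monotone system \cite{ESS,Sontag}. In the concise version \cite{Sontag}, one needs the doubled system to have bounded solutions and a unique equilibrium. Convergence then comes from a theorem of Jiang \cite{Jiang} or Dancer \cite{Dancer}. Our proof involves no auxiliary system and no such theorem.

Our tools also have precedents. Limit sets and attractors of delay equations are commonly enclosed by means of an associated map, e.g., \cite{LR,YZ}. Comparing solutions that start in the remote past is the pullback viewpoint, used for random monotone systems in \cite{FS}. The invariance of limit sets of bounded sets, and the step from uniform attraction to stability, are standard for dissipative systems \cite{Hale}.

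\section{Illustrative example}\label{sec:example}

Consider the linear plant of \cite[\S V-A]{BD}, with its disturbance fixed at $1$:
\begin{align*}
\dot x_1=-x_1+x_2+u+0.9,\qquad \dot x_2=0.5x_1-x_2.
\end{align*}
Here $y=x_2$, $\Uset=[-0.7,1]$, $\Phi_u(u)=1.1u^2$ and $\Phi_y(y)=(y-2)^2$. The assumptions are verified in \cite{BD}. We have $k_y(u)=u+0.9$ and $T(b)=\proj_{\Uset}(1-\tfrac{10}{11}b)$. The orbit of $u^+=1$ is
\begin{align*}
b_j=\tfrac{11}{21}+\tfrac{10}{21}\big(-\tfrac{10}{11}\big)^j.
\end{align*}
On any bounded invariant set, and for any gain, Lemma~\ref{lem:swap} turns $u\leq1$ into $u\geq\tfrac1{11}$, then into $u\leq\tfrac{111}{121}$, and so on. The only value compatible with all these bounds is $\tfrac{11}{21}$, the minimizer of $\tilde\Phi(u)=1.1u^2+(u-1.1)^2$.

\section{Research directions}\label{sec:conclusion}

Under the monotonicity and small-gain assumptions of \cite{BD}, two comparisons on an invariant set suffice to prove that OFO is globally asymptotically stable for every gain. Since the argument relies on compactness, it gives no convergence rate. Quantifying how the rate depends on $\alpha$ would be useful for tuning.

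Lemma~\ref{lem:swap} does not use the small-gain condition. When only that condition fails, the iterates from $u^+$ still enclose the limit points of the input, independently of the gain. It would be interesting to know when these bounds are tight enough to certify near-optimal operation.

\appendix

\subsection{Proof of Proposition~\ref{prop:flow}}

Choose $\xi^-,\xi^+$ with $\xi^-\peq x\peq\xi^+$ for all $(x,u)\in B$. A solution of \eqref{eq:loop} from $B$ has $u^-\peq u(t)\peq u^+$. So, as long as it exists, Assumption~\ref{asm:monotone} gives
\begin{align*}
\varphi_t(\xi^-,u^-)\peq x(t)\peq\varphi_t(\xi^+,u^+).
\end{align*}
The outer terms are continuous in $t$ and converge, hence they are bounded. Thus there is $R$ such that $\|w(t)\|<R$ along all solutions from $B$.

Now replace $F$ by the globally Lipschitz map $F\circ\proj_D$, where $D=\{w\mid\|w\|\leq R\}$. A solution of the modified system from $B$ solves \eqref{eq:loop} up to the first time its norm equals $R$, so there is no such time. The two systems therefore have the same solutions from $B$, and the claims follow from Section~\ref{sec:notation}.

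\subsection{Proof of Lemma~\ref{lem:swap}}

Suppose that $u\peq b$ on $\Omega$, and choose $\xi$ with $x\peq\xi$ on $\Omega$. Let $(x,u)\in\Omega$ and $t\geq0$. By invariance, $(x,u)$ is the endpoint of a solution that stays in $\Omega$ during $[0,t]$. Along it, the plant starts below $\xi$ and its input stays below $b$. By Assumption~\ref{asm:monotone},
\begin{align*}
x\peq\varphi_t(\xi,b).
\end{align*}
The left side does not depend on $t$. Letting $t\to\infty$ gives $x\peq k_x(b)$, at every point of $\Omega$.

Along the same solution, the input of the controller therefore stays below $k_x(b)$, and its state starts above $u^-$. By Assumption~\ref{asm:core}(i),
\begin{align*}
u\seq\psi_t(u^-,k_x(b)).
\end{align*}
Letting $t\to\infty$ gives $u\seq k_v(k_x(b))=T(b)$, by \eqref{eq:T}.

For the second implication, reverse all order relations and replace $u^-$ by $u^+$.

\subsection{Proof of Theorem~\ref{th:main}}

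\emph{Invariant sets}: Let $\Omega$ be bounded and invariant, and run \eqref{eq:iteration} from $b_0=u^+$. Since $u\peq b_0$ on $\Omega$, Lemma~\ref{lem:swap} and induction give
\begin{align*}
b_{2j+1}\peq u\peq b_{2j}\quad\text{on }\Omega,\text{ for all }j\geq0.
\end{align*}
As $b_j\to u^\star\in\Uset$, we have $u=u^\star$ on $\Omega$. Both implications of the lemma now apply with $b=u^\star$, so $x=k_x(u^\star)$ on $\Omega$. Hence
\begin{align}\label{eq:single}
\Omega\text{ bounded and invariant}\ \Rightarrow\ \Omega\subseteq\{w^\star\}.
\end{align}

\emph{Optimality}: Let $u^\circ$ be any minimizer of \eqref{eq:opt}; one exists by compactness. The function $t\mapsto\varphi_t(0,u^\circ)$ converges, so the limit $f(k_x(u^\circ),u^\circ)$ of its derivative is zero. Together with \eqref{eq:firstorder} and \eqref{eq:chain}, this shows that $(k_x(u^\circ),u^\circ)$ is an equilibrium of \eqref{eq:loop}. By \eqref{eq:single} it equals $w^\star$, so $u^\circ=u^\star$.

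\emph{Convergence}: Let $B\subset W$ be nonempty and bounded. Let $\Omega$ be the set of all limits $w=\lim_jS_{t_j}(w_j)$ with $w_j\in B$ and $t_j\to\infty$. By Proposition~\ref{prop:flow}, $\Omega$ is bounded and each $S_t$ is continuous. For such a $w$ and any $t\geq0$, we have $S_t(w)=\lim_jS_{t_j+t}(w_j)\in\Omega$. Also $w=S_t(w')$, where $w'\in\Omega$ is any cluster point of the bounded sequence $S_{t_j-t}(w_j)$, defined for large $j$. Thus $\Omega$ is invariant.

By \eqref{eq:single}, every sequence $S_{t_j}(w_j)$ with $w_j\in B$ and $t_j\to\infty$ has $w^\star$ as its only cluster point. Being bounded, it converges to $w^\star$. In other words,
\begin{align}\label{eq:uniform}
\lim_{t\to\infty}\ \sup_{w\in B}\|S_t(w)-w^\star\|=0.
\end{align}
Taking $B$ to be a single point completes the proof.

\subsection{Proof of Corollary~\ref{cor:stability}}

Let $B=\{w\in W\mid\|w-w^\star\|\leq1\}$ and $\epsilon>0$. By \eqref{eq:uniform}, there is $\tau$ such that $\|S_t(w)-w^\star\|\leq\epsilon$ for all $w\in B$ and $t\geq\tau$. Since $w^\star$ is an equilibrium, \eqref{eq:gronwall} gives the same bound for $t\leq\tau$ whenever $\|w-w^\star\|\leq\min\{1,\epsilon e^{-L\tau}\}$.

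\end{document}
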